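\documentclass[aps,pre,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Geodesic Lengths in Sparse Irreducible Network Ensembles:\\ the Mode, the Far Tail, and the Approach to Criticality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a sparse random network, the probability that two nodes lie at a fixed distance is asymptotically a weighted count of walks. Loomba and Jones turned this into a closed form for the geodesic length distribution, which loses accuracy around the mode. We prove that one random factor in its exponent makes it accurate through the mode and far beyond. Our networks have $n$ nodes, may be directed, and have independent edges of probability $O(1/n)$. Their expected adjacency matrix is irreducible and uniformly mixing, but may be periodic; this includes every irreducible sparse ensemble without bottlenecks. If the leading eigenvalue is $1+\eps>1$, the corrected form gives the probability of each length $l$ above a constant with vanishing \emph{relative} error whenever $(1+\eps l)^2=o(\eps^3n)$. For fixed $\eps$ this reaches all $l=o(\sqrt n)$, a range that is optimal up to a factor $\sqrt{\log n}$ for Erd\H{o}s--R\'enyi graphs. We also find the exact range of lengths on which the walk count itself is accurate, in every regime. Together these results give the distance between connected nodes, in total variation, everywhere outside the critical window, and a universal limit law just above it.
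\end{abstract}

\maketitle

\section{Introduction}

Geodesic lengths set the time that a signal or an infection needs to cross a network. When only a statistical model of the network is available, one would like to read the geodesic length distribution (GLD) of a node pair directly from that model. Loomba and Jones \cite{LJ} did so for sparse ensemble average networks (SEANs). If $P$ is the expected adjacency matrix and $\lambda_{ij}$ is the geodesic length from $i$ to $j$, their approximate closed form is
\begin{equation}\label{eq:LJ}
\PP(\lambda_{ij}>l)\approx e^{-H_l},\qquad H_l\triangleq\sum_{k=1}^l(P^k)_{ij}.
\end{equation}
Their formulas are tight for fixed $l$ as the network size $n$ grows. When there is a giant component, however, fixed lengths carry a vanishing share of the probability. They observe that the closed form, and to a lesser degree their recursive equations, depart from simulations around the mode. Our aim is a formula that stays accurate, length by length, from short geodesics through the mode and into the far tail, even close to the phase transition.

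\paragraph*{Problem setting} We consider directed or undirected networks with independent edges, each of probability $O(1/n)$. The matrix $P$ is irreducible and satisfies a uniform mixing condition, which holds for every irreducible SEAN. It may be periodic and of any rank, and it need not converge as $n\to\infty$. We write $\tau$ for its leading eigenvalue and $\eps=|\tau-1|$. The critical window is the range $\eps^3n=O(1)$.

\paragraph*{Prior work} Bollob\'as, Janson and Riordan \cite{BJR} showed that typical distances in supercritical inhomogeneous random graphs are $\log n/\log\tau$ to first order. The fluctuations are known in several models to be governed by the martingale limits of two branching processes. Dorogovtsev, Mendes and Samukhin \cite{DMS} derived such a law for the configuration model by generating functions, and found that the limit has an exponential tail with a linear prefactor. Limit theorems were proved for the configuration model \cite{HHM}, its directed version \cite{HO}, and rank-one models \cite{EHH}. Closest to our setting, Barbour and Reinert \cite{BR} treated bipartite block models, and stated an analogue for aperiodic ones, with an absolute error that is an inverse power of $n$ when the supercritical model is fixed. These approximations control absolute errors, so they do not resolve lengths whose probability is smaller than the error.

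For Erd\H{o}s--R\'enyi (ER) graphs more is known. Riordan and Wormald \cite{RW} determined the diameter down to the critical window by estimating the probability of slowly growing neighborhoods. Ding, Kim, Lubetzky and Peres \cite{DKLP} studied distances just above the window through first passage percolation. Katzav, Biham and Hartmann \cite{KBH} obtained the geometric GLD of subcritical ER graphs. Comparisons between near-critical neighborhoods and path counts also appear in Nachmias's work on percolation \cite{Na}.

\paragraph*{Our contributions} For $\tau>1$ we replace $e^{-H_l}$ by $\EE\,e^{-XH_l}$, where $X$ is the normalized product of two martingale limits. This factor is the one suggested by Refs.~\onlinecite{DMS,HHM,BR}; our contribution is the accuracy and range of the approximation. Theorem~\ref{thm:main} shows that it gives $\PP(\lambda_{ij}=l)$ with vanishing relative error for all $l$ above a constant with $(1+\eps l)^2=o(\eps^3n)$. For fixed $\eps$ this extends from the bounded lengths of Ref.~\onlinecite{LJ}, and the logarithmic lengths of the limit theorems above, to all $l=o(\sqrt n)$. It therefore resolves probabilities smaller than any power of $n$. To our knowledge this is new even for ER graphs, where we show that the range is optimal up to a factor $\sqrt{\log n}$. The theorem also allows $\eps\to0$ at any rate with $\eps^3n\to\infty$. Theorem~\ref{thm:walk} determines, in every regime and up to constants, the relative error of the walk count $(P^l)_{ij}$. From the two theorems we deduce the shape of the supercritical GLD, its approximation in total variation on both sides of the critical window, and a universal law just above the window.

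\paragraph*{Overview} Sec.~\ref{sec:main} gives the assumptions and results, Sec.~\ref{sec:models} applies them to specific models, and Sec.~\ref{sec:disc} discusses their limitations. Appendix~\ref{app:lemmas} contains the technical lemmas. Appendices~\ref{app:thms} and~\ref{app:cors} prove the theorems and corollaries.

\section{Sparse irreducible ensembles}\label{sec:main}

\paragraph*{Setup} Let $P=(p_{uv})$ be an irreducible non-negative $n\times n$ matrix with zero diagonal. In the directed case, each edge $u\to v$ is present independently with probability $p_{uv}$. In the undirected case, $P$ is symmetric and there is one independent trial for each unordered pair. Let $d$ be the period of $P$. The nodes split into $d$ cyclic classes, and every edge leads from one class to the next. A length $l$ is \emph{compatible} with $(u,v)$ if the class of $v$ lies $l$ steps after that of $u$; no other length can occur. We make two assumptions, with a constant $K\ge2$.
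\begin{enumerate}
\item \emph{Sparsity:} $p_{uv}\le K/n$ for all $u,v$.
\item \emph{Mixing:} there is a multiple $r$ of $d$, with $2\le r\le K$, such that $(P^r)_{uv}\ge1/(Kn)$ whenever $u$ and $v$ are in the same class.
\end{enumerate}
Lemma~\ref{lem:sean} shows that every irreducible SEAN of Ref.~\onlinecite{LJ} satisfies both, when the constants in its definition are uniform over nodes.

Throughout, $c$ and $C$ denote small and large positive constants that depend only on $K$ and may change between occurrences. The constants in $O(\cdot)$ and $\asymp$ also depend only on $K$, and we assume $n\ge C$. Functions of vectors act entrywise, and $\varphi(S)\triangleq\sum_{v\in S}\varphi(v)$ for a vector $\varphi$ and a node set $S$.

Let $h$ and $g$ be the positive right and left eigenvectors for the leading eigenvalue $\tau$, normalized by $\sum_vh(v)=\sum_vg(v)h(v)=n$. Put
\[
\eps\triangleq|\tau-1|,\qquad\Lambda\triangleq\eps^3n .
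\]
We fix distinct nodes $i,j$, and call $l$ \emph{admissible} if it is compatible with $(i,j)$ and $l\ge r$. We work with the unconditioned law of $\lambda_{ij}$, so we do not condition on $i$ lying on the giant component as Ref.~\onlinecite{LJ} does.

\subsection{Supercritical regime}

Let $\tau>1$. Consider the branching process in which an individual of type $u$ has, independently for each $v$, a Poisson$(p_{uv})$ number of children of type $v$. If it starts from one individual of type $u$ and $Z_t$ is its $t$-th generation, then the martingale $\tau^{-t}h(Z_t)$ has a limit $W_u$. Define $W'_u$ in the same way from $P^T$ and $g$. With $W_i$ and $W'_j$ independent, set
\begin{equation}\label{eq:f}
X\triangleq\frac{W_iW'_j}{h(i)g(j)},\qquad
f_l\triangleq\EE\left[e^{-XH_{l-1}}-e^{-XH_l}\right].
\end{equation}
The variable $X$ has mean one, and replacing it by its mean gives back Eq.~\eqref{eq:LJ}.

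\begin{theorem}[Corrected closed form]\label{thm:main}
Assume sparsity, mixing and $\tau>1$. For every admissible $l$ with
\[
\eta\triangleq\frac{(1+\eps l)^2}{\eps^3n}\le c,
\]
we have
\begin{equation}\label{eq:main}
\PP(\lambda_{ij}=l)=\left(1+O(\eta^{c})\right)f_l .
\end{equation}
\end{theorem}

\paragraph*{Interpretation} The limits $W_i$ and $W'_j$ record how quickly the neighborhoods of the two endpoints start to grow. Once both neighborhoods are large, the paths between them are nearly independent, as Eq.~\eqref{eq:LJ} supposes. This division into early growth and meeting is familiar from Refs.~\onlinecite{BR,RW}.

The difficulty is that in the tail the event $\lambda_{ij}=l$ can be far less likely than the failure of a coupling with the branching process. Near the window, moreover, the neighborhoods contain many cycles before their growth becomes regular. We therefore evaluate the formula itself along the exploration of the network, and show that it is a martingale up to small multiplicative errors (Lemma~\ref{lem:stop}). We stop at a frontier size $M$ with $l+1/\eps\ll M\ll\sqrt{\eps n}$. The lower bound makes a later collapse of the frontier negligible compared with $f_l$, and the upper bound keeps the accumulated error small. Such an $M$ exists exactly when $\eta\ll1$.

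\paragraph*{Shape of the GLD} Let $\rho_u\triangleq\PP(W_u>0)$ be the percolation probabilities, which solve $\rho=1-e^{-P\rho}$. Let $\tau_*$ be the leading eigenvalue of $P\diag(1-\rho)$, and define $\alpha$ by $\tau_*=\tau^{-\alpha}$. Define $\rho'$ and $\alpha'$ in the same way from $P^T$. Lemma~\ref{lem:bp} shows that $\rho_u,\rho'_u\asymp\eps$ and $\alpha,\alpha'\asymp1$. Put
\begin{equation}\label{eq:I}
I(Y)\triangleq\int_0^\infty\frac{s^\alpha e^{-s}}{(1+sY)^{1+\alpha'}}\,ds .
\end{equation}

\begin{corollary}[Shape]\label{cor:shape}
Under the hypotheses of Theorem~\ref{thm:main}, $\PP(\lambda_{ij}=l)\asymp(\tau^l/n)\,I(\tau^l/\Lambda)$. In the undirected case, with $l_*\triangleq\log\Lambda/\log\tau$, this reads
\[
\PP(\lambda_{ij}=l)\asymp
\begin{cases}
\eps^3\,\tau^{\,l-l_*}&\text{if }l\le l_*,\\
\eps^3\left[1+\eps(l-l_*)\right]\tau_*^{\,l-l_*}&\text{if }l\ge l_*.
\end{cases}
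\]
\end{corollary}

The tail is thus exponential, whereas that of Eq.~\eqref{eq:LJ} is doubly exponential. The shape found in Ref.~\onlinecite{DMS} for the limiting law holds in the finite network itself, throughout the range of the theorem.

\subsection{Range of the walk count}

At or below criticality no random factor is needed, and the question is how long $l$ can be before shortcuts matter. The answer, in every regime, is given by
\begin{equation}\label{eq:Delta}
\Delta_l\triangleq\frac1n\sum_{k=1}^l(l-k+1)^2\tau^k\asymp
\begin{cases}
l^2\min(l,1/\eps)/n&\text{if }\tau\le1,\\
\tau^l\min(l,1/\eps)^3/n&\text{if }\tau\ge1.
\end{cases}
\end{equation}

\begin{theorem}[Error of the walk count]\label{thm:walk}
Assume sparsity and mixing. For every $l\ge1$,
\begin{equation}\label{eq:walk1}
0\le(P^l)_{ij}-\PP(\lambda_{ij}=l)\le C\Delta_l\,\tau^l/n .
\end{equation}
For every admissible $l\ge C$,
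\begin{equation}\label{eq:walk2}
1-\frac{\PP(\lambda_{ij}=l)}{(P^l)_{ij}}\asymp\min(1,\Delta_l).
\end{equation}
\end{theorem}

For $\tau\le1$ and $l=o(n)$, the mass that Eq.~\eqref{eq:LJ} gives to $l$ is $(1+o(1))(P^l)_{ij}$. Among such admissible lengths it is therefore asymptotically exact if and only if $\Delta_l\to0$. This means $l=o(\sqrt n)$ for fixed $\tau<1$, and $l=o(n^{1/3})$ for $\tau=1$.

\subsection{Connected node pairs}

Outside the critical window, the two theorems cover almost all of the probability carried by finite lengths.

\begin{corollary}[Total variation]\label{cor:tv}
Assume sparsity, mixing and $\Lambda\ge C$. If $\tau>1$, then $\sum_lf_l=\rho_i\rho'_j$ and
\[
\sum_{1\le l<\infty}\left|\PP(\lambda_{ij}=l)-f_l\right|\le C\Lambda^{-c}\rho_i\rho'_j .
\]
If $\tau<1$, then $\sum_{1\le l<\infty}|\PP(\lambda_{ij}=l)-(P^l)_{ij}|\le C\Lambda^{-1}H_\infty$. In both cases, the law of $\lambda_{ij}$ given $\lambda_{ij}<\infty$ is within total variation distance $C\Lambda^{-c}$ of the normalized formula.
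\end{corollary}

Just above the window, the network's structure enters only through $\tau$ and the two numbers
\[
\sigma\triangleq\frac1n\sum_vg(v)h(v)^2,\qquad\sigma'\triangleq\frac1n\sum_vg(v)^2h(v).
\]

\begin{corollary}[Barely supercritical networks]\label{cor:near}
Assume sparsity and mixing with $K$ fixed, and let $\tau>1$, $\eps\to0$ and $\eps^3n\to\infty$. For any choice of $i\ne j$, conditionally on $\lambda_{ij}<\infty$,
\[
\lambda_{ij}\log\tau-\log\frac{4\eps^3n}{\sigma\sigma'}\ \longrightarrow\ \log\frac{E_0}{E_1E_2}
\]
in distribution, where $E_0,E_1,E_2$ are independent standard exponential variables.
\end{corollary}

This is the law that Janson \cite{Ja} found for distances in the complete graph with exponential edge weights.

\section{Specific network models}\label{sec:models}

\subsection{Block models and bounded kernels}

In a stochastic block model, $p_{uv}=B_{xy}/n$ for distinct nodes $u,v$ in blocks $x,y$. Suppose that $B$ is non-zero and irreducible, that its non-zero entries lie in a fixed compact subset of $(0,\infty)$, and that each block holds at least a fixed fraction of the nodes. Then Lemma~\ref{lem:sean} applies for large $n$. The matrix $B$ may be asymmetric or periodic, as for a directed cycle of blocks, and it may approach criticality as $n$ grows.

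In a latent space model, $p_{uv}$ is a function of the two node locations. If $np_{uv}$ is bounded above and below by positive constants for $u\ne v$, our assumptions hold with $d=1$ and $r=2$. The results then apply conditionally on any configuration of locations, with no continuity required of the kernel.

\subsection{Erd\H{o}s--R\'enyi graph}

This example shows that the exponent $1/2$ in the range of Theorem~\ref{thm:main} cannot be raised.

\begin{proposition}\label{prop:er}
Fix $\tau>1$ and consider the undirected ER graph with $p=\tau/(n-1)$. There is a constant $A$ such that $\PP(\lambda_{ij}=l)/f_l\to\infty$ uniformly for $A\sqrt{n\log n}\le l\le n^{2/3}$.
\end{proposition}

\begin{proof}
Here constants may depend on $\tau$. There are $(l+1)k^{k-l-2}$ forests on $k$ labeled nodes with $l+1$ prescribed roots. Hence, for $k=O(n^{2/3})$, the probability that the component of $i$ is a tree on $k$ nodes in which $\lambda_{ij}=l$ equals
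\[
\frac{(n-2)!}{(n-k)!}\,\frac{(l+1)k^{k-l-2}}{(k-l-1)!}\,p^{k-1}(1-p)^{k(n-k)+\binom k2-k+1}
=\frac{\tau^l}{n}\,b_k\,e^{\eps k^2/(2n)+O(1)},
\]
where $b_k=\frac{l+1}{k}\,e^{-\tau k}(\tau k)^{k-l-1}/(k-l-1)!$. By the Borel--Tanner formula, $b_k$ is the probability that a Poisson$(\tau)$ branching process with $l+1$ ancestors has total size $k$. That process dies out with probability $(1-\rho)^{l+1}$, and given extinction its mean size is $(l+1)/(1-\tau_*)$, where $\tau_*=\tau(1-\rho)$. Summing over $l<k\le2(l+1)/(1-\tau_*)$ and using Markov's inequality gives
\[
\PP(\lambda_{ij}=l)\ge cn^{-1}\tau_*^{\,l}\,e^{\eps l^2/(2n)} .
\]
On the other hand, Eqs.~\eqref{eq:fshape} and \eqref{eq:Isym} below give $f_l\le Cl\,n^\alpha\tau_*^{\,l}$.
\end{proof}

\section{Discussion}\label{sec:disc}

For sparse, irreducible and mixing ensembles, the GLD is described by walk counts until $\Delta_l$ reaches order one. Above the critical window this happens at the mode. From there on, two martingale limits account for the whole leading-order discrepancy, as long as $l=o(\sqrt{\eps n})$. Neither symmetry nor aperiodicity is needed.

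\paragraph*{Limitations} Sparsity excludes heavy-tailed degrees. Irreducibility costs nothing for undirected SEANs, which split into irreducible parts, but we do not treat directed pairs in different strongly connected classes of $P$. Inside the critical window we obtain asymptotics only for $l=o(n^{1/3})$. We have not optimized the exponent $c$ in the error terms. The range of Theorem~\ref{thm:main} is shown to be nearly optimal only for ER graphs with fixed $\tau$.

\appendix

\section{Technical lemmas}\label{app:lemmas}

Sparsity and mixing are assumed everywhere except in Lemma~\ref{lem:sean}. We often use that $\eps\le K$, and that $\log\tau\asymp\tau^d-1\asymp\eps$ when $\tau>1$.

\subsection{Walk counts}

\begin{lemma}[Powers of $P$]\label{lem:pf}
We have $\tau\asymp1$, $h(v)\asymp g(v)\asymp1$, and $(P^m)_{uv}\le C\tau^m/n$ for $m\ge1$. If $m\ge1$ is compatible with $(u,v)$, then
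\begin{equation}\label{eq:pf1}
(P^m)_{uv}=\frac{d\,h(u)g(v)\tau^m}{n}\left(1+O(e^{-cm})\right),
\end{equation}
and $(P^m)_{uv}\asymp\tau^m/n$ provided $m\ge r$. If $m$ is compatible and $\tau>1$, then also
\begin{equation}\label{eq:pf2}
\sum_{k=1}^{m-1}(P^k)_{uv}=\frac{d\,h(u)g(v)\tau^m}{n(\tau^d-1)}\left(1+O(\tau^{-cm})\right).
\end{equation}
\end{lemma}

\begin{proof}
Sparsity gives $\tau\le K$ and $(P^m)_{uv}\le K^m/n$. If the class after that of $u$ has $n'$ nodes, then $(P^r)_{uu}\le n'K^r/n^2$, so every class has at least $cn$ nodes. The row sums of $P^r$ are therefore at least $c$, and $\tau\ge c$. The equation $P^rh=\tau^rh$ shows that $h$ is constant on each class up to a factor $C$. The equation $Ph=\tau h$ bounds its maximum on one class by $C$ times its maximum on the next. Since $d\le K$, we get $h\asymp1$, and likewise $g\asymp1$.

The stochastic matrix $Q_{uv}\triangleq p_{uv}h(v)/(\tau h(u))$ has stationary law $g(v)h(v)/n$, which gives mass $1/d$ to each class. Since $Q_{uv}\le C/n$, the same bound holds for $(Q^m)_{uv}$. By mixing, $(Q^m)_{uv}\ge c/n$ for compatible $m\ge r$. Hence $Q^r$ contracts the $\ell^1$ distance between probability vectors on a class by a factor $1-c$. Each row of $Q^{m-1}$ is thus within $Ce^{-cm}$ of the stationary law conditioned on the appropriate class. One more multiplication by $Q$ turns this into an entrywise error $Ce^{-cm}/n$, which is Eq.~\eqref{eq:pf1}. Summing it, with $e^{-ck}\le\tau^{-c'k}$ for a constant $c'\le1/2$, gives Eq.~\eqref{eq:pf2}.
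\end{proof}

\begin{lemma}[No bottlenecks implies mixing]\label{lem:sean}
Let $0<\kappa\le1$ and $n\ge3/\kappa$. Let $P$ be irreducible with zero diagonal and with non-zero entries in $[\kappa/n,1/(\kappa n)]$. Suppose that for $u\ne v$ the set $J(u,v)\triangleq\{w:p_{uw}p_{wv}>0\}$ is empty or has at least $\kappa n$ elements. Then sparsity and mixing hold with $K$ depending only on $\kappa$.
\end{lemma}

\begin{proof}
We work in the directed graph of non-zero entries. Along a shortest path $v_0,\dots,v_m$, the nodes of $J(v_{t-1},v_{t+1})$ are at distance exactly $t$ from $v_0$. These sets are disjoint, so the diameter is at most $R\triangleq1+1/\kappa$. Every node has at least two out-neighbors. Indeed, if $w$ were the only one of $u$, irreducibility would give $w$ an out-neighbor $v\ne u$, and then $J(u,v)=\{w\}$.

Fix $v$, and let $\ell(x)$ be the distance from $v$ to $x$. For an edge $x\to y$, the number $\ell(x)+1-\ell(y)$ is a difference of lengths of two closed walks at $v$, each of length at most $2R+1$. Summing around cycles shows that the lengths of such closed walks have greatest common divisor $d$. In particular $d\le2R+1$. By Schur's bound for the coin problem, every multiple of $d$ that is at least $(2R+1)^2$ is a sum of such lengths, and so is the length of a closed walk at $v$.

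Let $r$ be the least multiple of $d$ with $r\ge(2R+1)^2+R+2$. For $u,v$ in the same class there is a walk $u=v_0,\dots,v_r=v$ with $v_2\ne v_0$: take two suitable steps, then a shortest path to $v$, then a closed walk. For $t=1,\dots,r-1$ in turn, replace $v_t$ by any element of $J(v_{t-1},v_{t+1})$, excluding $v_{t+2}$ when $t+2\le r$. The exclusion keeps the two nodes used at the next step distinct. This produces at least $(\kappa n-1)^{r-1}$ walks, so $(P^r)_{uv}\ge(\kappa n/2)^{r-1}(\kappa/n)^r$.
\end{proof}

If $P$ satisfies the other hypotheses but is reducible, then any strongly connected class with at least three nodes contains a non-empty set $J(u,v)$, and so has at least $\kappa n$ nodes. For large $n$ the lemma applies to that class with $\kappa^2$ in place of $\kappa$. Paths between nodes of the class never leave it.

\subsection{Bridging probability between node sets}

\paragraph*{Notation} Let $S$ and $T$ be disjoint non-empty subsets of a node set $U$. A \emph{bridge} is a potential path from $S$ to $T$, with no repeated node, whose interior nodes lie outside $U$. Let $D$ be the least length of a bridge present in the network, and let $\mu_m$ be the expected number of bridges of length $m$ that are present. We use Harris's inequality \cite{Ha60}: when edges are independent, two decreasing events are positively correlated, and an increasing and a decreasing event are negatively correlated.

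\begin{lemma}[Bridging probability]\label{lem:bridge}
For $m\ge1$,
\begin{equation}\label{eq:mu}
0\le\sum_{u\in S,\,v\in T}(P^m)_{uv}-\mu_m\le C\,\frac{m(m+|U|)}{n}\cdot\frac{|S||T|\tau^m}{n}.
\end{equation}
Let $\delta_m\triangleq\frac Cn\sum_{k=1}^m(m-k+1)(m-k+|S|+|T|)\tau^k$, which increases with $m$. Then
\begin{equation}\label{eq:hazard}
e^{-(1+C/n)\mu_m}\le\PP(D>m\mid D\ge m)\le e^{-(1-\delta_m)\mu_m}.
\end{equation}
\end{lemma}

\begin{proof}
Consider walks of length $m$ from $u$ to $v\ne u$, weighted by the product of their edge probabilities. By Lemma~\ref{lem:pf}, those that visit a given node at a given interior time have weight at most $C\tau^m/n^2$. Those that visit the same node at two given times, $k$ steps apart, have weight at most $(C\tau^k/n)(P^{m-k})_{uv}\le C\tau^m/n^2$. This gives Eq.~\eqref{eq:mu}.

For Eq.~\eqref{eq:hazard} we follow the Boppana--Spencer proof of Janson's inequality \cite{BS}. List the bridges in order of length. For a bridge $\gamma=(v_0,\dots,v_m)$, let $A$ be the event that it is present. Let $N_1$ be the event that no earlier bridge sharing an edge with $\gamma$ is present, and $N_2$ the event that no other earlier bridge is present. Since $A$ and $N_2$ are independent, Harris's inequality gives
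\begin{equation}\label{eq:BS}
\PP(A)\ge\PP(A\mid N_1\cap N_2)\ge\PP(A)\,\PP(N_1\mid A\cap N_2)\ge\PP(A)\,\PP(N_1\mid A).
\end{equation}

Suppose that an earlier bridge $\gamma'$ sharing an edge with $\gamma$ is present. Cut $\gamma'$ at each node of $\gamma$ that it visits. Give height $t$ to $v_t$, height $0$ to $S$ and height $m$ to $T$, and call the change in height along a piece its gain. The gains add up to $m$, and the lengths to at most $m$. A piece that is an edge of $\gamma$ has length at least its gain. Since $\gamma'\ne\gamma$ there are other pieces, and so one of those has length at most its gain.

That piece uses no edge of $\gamma$ and has at least one end on $\gamma$. If its length is $k$, there are at most $(m-k+1)(m-k+|S|+|T|)$ choices for its ends, and each contributes probability at most $C\tau^k/n$. Hence $\PP(N_1\mid A)\ge1-\delta_m$. Finally, $\PP(D>m\mid D\ge m)$ is the product of $1-\PP(A\mid N_1\cap N_2)$ over the bridges of length $m$. Eq.~\eqref{eq:hazard} now follows from Eq.~\eqref{eq:BS} and $\PP(A)\le K/n$.
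\end{proof}

\subsection{Martingale limits}

\paragraph*{Notation} Let $\tau>1$. For $y\ge0$ define
\[
\psi_y(v)\triangleq-\log\EE e^{-yW_v},\qquad\varphi_y(v)\triangleq\partial_y\psi_y(v),\qquad\Psi\triangleq\lim_{y\to\infty}\psi_y=-\log(1-\rho).
\]
As a function of $y$, $\psi_y$ is increasing and concave. The variable $W_u$ is $\tau^{-1}$ times the sum of the limits of the children, so
\begin{equation}\label{eq:rec}
\psi_{\tau y}=P(1-e^{-\psi_y}),\qquad\tau\varphi_{\tau y}=P(\varphi_ye^{-\psi_y}).
\end{equation}
For a set $S$, let $W_S$ be a sum of independent copies of $W_v$, $v\in S$, and define $W'_S$ likewise. Put
\[
F_y(S)\triangleq\EE\left[W_Se^{-yW_S}\right]=\varphi_y(S)e^{-\psi_y(S)},\qquad
\Phi(y)\triangleq\EE\left[W_iW'_je^{-yW_iW'_j}\right].
\]
Then
\begin{equation}\label{eq:fint}
f_l=\int_{y_-}^{y_+}\Phi(y)\,dy,\qquad y_-\triangleq\frac{H_{l-1}}{h(i)g(j)},\quad y_+\triangleq\frac{H_l}{h(i)g(j)}.
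\end{equation}
For a fixed single-type process, the power law in the next lemma is classical \cite{Ha48}. We need it uniformly in the number of types and in $\eps$.

\begin{lemma}[Laplace transforms]\label{lem:bp}
We have $\EE W_v=h(v)$, $\EE W_v^2\le C/\eps$, $\Psi(v)\asymp\eps$ and $\alpha\asymp1$. For all $y\ge0$,
\begin{equation}\label{eq:phi}
\varphi_y(v)\asymp(1+y/\eps)^{-1-\alpha},\qquad\Phi(y)\asymp I(y/\eps^2).
\end{equation}
The corresponding statements hold for $W'$.
\end{lemma}

\begin{proof}
The $t$-th increment of the martingale $\tau^{-t}h(Z_t)$ has variance at most $C\tau^{-t}$. This gives the two moments. With $y_0\triangleq c\eps$ for small $c$, they imply that $\varphi_y\asymp1$ for $y\le y_0$. Hence $\Psi\ge\psi_{y_0}\ge c\eps$.

By Eq.~\eqref{eq:rec}, $\Psi=P(1-e^{-\Psi})\le K$. Pairing with $g$ gives $\sum_vg(v)\Psi(v)\le\tau\sum_vg(v)\Psi(v)-c\sum_v\Psi(v)^2$. By the Cauchy--Schwarz inequality, $\sum_v\Psi(v)\le C\eps n$. Therefore $\Psi\le P\Psi\le C\eps$.

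The function $\beta(x)=x/(1-e^{-x})$ satisfies $\beta'\ge1/2$ and $\beta(x)\le1+x$ for $x>0$. Also $1-e^{-\nu x}=\nu(1-e^{-x})\beta(x)/\beta(\nu x)$. Applying this at $x=\Psi(v)\asymp\eps$ gives
\begin{equation}\label{eq:contract}
P(1-e^{-\nu\Psi})\ge\chi(\nu)\Psi\ \text{ for }0<\nu\le1,\qquad
P(1-e^{-\nu\Psi})\le\chi(\nu)\Psi\ \text{ for }\nu\ge1,
\end{equation}
where $\chi(\nu)\triangleq\nu/[1+c\eps(\nu-1)]$ satisfies $1/\chi(\nu)-1=(1-c\eps)(1/\nu-1)$.

Let $y_s\triangleq y_0\tau^s$. Starting from $\psi_{y_0}\ge c\Psi$, Eqs.~\eqref{eq:rec} and \eqref{eq:contract} give $0\le\Psi-\psi_{y_s}\le C\eps(1-c\eps)^s$. These bounds have a sum over $s$ of at most $C$. The second recursion in Eq.~\eqref{eq:rec} then gives $\varphi_{y_s}\asymp\tau^{-s}P_*^s\mathbf 1$, where $P_*\triangleq P\diag(e^{-\Psi})$.

The matrix $P_*$ satisfies sparsity and mixing with a larger constant. By Lemma~\ref{lem:pf} the entries of its right eigenvector are comparable, so $P_*^s\mathbf 1\asymp\tau_*^s$. Since $\tau e^{-C\eps}\le\tau_*\le\tau$, we have $-1\le\alpha\le C$. The estimate for $\varphi_y$ follows by monotonicity in $y$. Comparing it with $\int_0^\infty\varphi_y\,dy=\Psi\asymp\eps$ shows that $\alpha\asymp1$.

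Finally, $F_u(\{i\})\asymp(1+u/\eps)^{-1-\alpha}\asymp\int_0^\infty s^\alpha e^{-s-su/\eps}\,ds$. Insert this in $\Phi(y)=\EE[W'_jF_{yW'_j}(\{i\})]$ and use $\EE[W'_je^{-syW'_j/\eps}]\asymp(1+sy/\eps^2)^{-1-\alpha'}$.
\end{proof}

Since $\alpha,\alpha'\asymp1$, the definition \eqref{eq:I} gives
\begin{equation}\label{eq:Iprop}
I(Y)\le I(Y/2)\le CI(Y),\qquad c(1+Y)^{-C}\le I(Y)\le C(1+Y)^{-1-c}.
\end{equation}

\subsection{Exploring a neighborhood}

We still assume $\tau>1$. The first lemma compares one step of breadth-first search with one step of the branching process.

\begin{lemma}[One step]\label{lem:step}
Let $\emptyset\ne S\subseteq U$ with $|U|\le cn$, and let $S'$ be the set of nodes outside $U$ that receive an edge from $S$. Let $\varphi,\psi$ be vectors with $0<\max\varphi\le C\min\varphi$ and $0\le\psi\le C\eps$. Then
\[
\EE\left[\varphi(S')e^{-\psi(S')}\right]=\left[P(\varphi e^{-\psi})\right](S)\,
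\exp\left\{-\left[P(1-e^{-\psi})\right](S)+O\!\left(\frac{(1+\eps|S|)|U|}{n}\right)\right\}.
\]
\end{lemma}

\begin{proof}
Put $w\triangleq1-e^{-\psi}\le C\eps$ and $\ell_v\triangleq\sum_{u\in S}p_{uv}\le K|S|/n$. By Lemma~\ref{lem:pf}, $\sum_v\ell_v\asymp|S|$. Each $v\notin U$ joins $S'$ independently, with probability $\pi_v=\ell_v(1+O(|S|/n))$. The expectation therefore equals
\[
\sum_{v\notin U}\frac{\pi_v\varphi(v)e^{-\psi(v)}}{1-\pi_vw(v)}\ \prod_{v\notin U}\left(1-\pi_vw(v)\right).
\]
Since $\sum_{v\in U}\ell_v\le K|S||U|/n$, the sum is $(1+O(|U|/n))\sum_v\ell_v\varphi(v)e^{-\psi(v)}$. For the same reason, the logarithm of the product is $-\sum_v\ell_vw(v)+O(\eps|S||U|/n)$.
\end{proof}

\paragraph*{Stopping rule} Fix $l$ with $\eta\le c$. Define
\begin{equation}\label{eq:par}
L\triangleq1+\eps l,\qquad\omega\triangleq L\eta^{-1/4},\qquad M\triangleq\omega/\eps,\qquad N\triangleq C_1\omega/\eps^2,
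\end{equation}
so that $\omega^2/\Lambda=\eta^{1/2}$ and $M\ge l$. Put $C_2\triangleq7K+1$. The constant $C_1\ge2KC_2$ is chosen in the next proof; it ensures that $C_2M\le N/2$.

Take a horizon $t_0\le l$ and a set $U_0\not\ni i$ of at most $2N$ nodes. In the network with $U_0$ deleted, let $S_t$ and $B_t$ be the sets of nodes at distance exactly $t$ and at most $t$ from $i$. Let $a$ be the first $t$ at which
\[
S_t=\emptyset,\quad\text{or}\quad|S_t|\ge M,\quad\text{or}\quad|B_t|\ge N,\quad\text{or}\quad t=t_0 .
\]
Call the exploration \emph{irregular} if $|S_a|>C_2M$, or if both $|B_a|\ge N$ and $|S_a|<M$. A regular exploration has $|S_a|\le C_2M$ and $|B_a|\le2N$. It ends with $S_a=\emptyset$, with $|S_a|\ge M$, or with $a=t_0$.

\begin{lemma}[Stopped exploration]\label{lem:stop}
We have $\EE[\tau^{-a}h(S_a)]\le h(i)$ and
\begin{equation}\label{eq:irreg}
\EE\left[\tau^{-a}h(S_a);\ \text{irregular}\right]\le Ce^{-c\omega}.
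\end{equation}
Uniformly in $y\ge0$,
\begin{equation}\label{eq:mart}
\EE\left[\tau^{-a}F_{y\tau^{-a}}(S_a)\right]=\left(1+O(\eta^{1/2})\right)F_y(\{i\}).
\end{equation}
\end{lemma}

\begin{proof}
Let $\cF_t$ be generated by $S_0,\dots,S_t$. The first claim holds because $\tau^{-t}h(S_t)$ is a supermartingale. At each step $t<a$, Lemma~\ref{lem:step} applies with $U=U_0\cup B_t$, which has at most $3N\le cn$ nodes. Since $\sum_{t<a}|S_t|<N$, the error terms in that lemma add up to at most
\begin{equation}\label{eq:acc}
C(l+\eps N)N/n\le C\omega^2/\Lambda=C\eta^{1/2}
\end{equation}
on every realization.

Let $Y_t\triangleq\tau^{-t}F_{y\tau^{-t}}(S_t)$ and, for $t<a$, let $R_t\triangleq\EE[Y_{t+1}\mid\cF_t]/Y_t$. By Lemma~\ref{lem:bp}, the pair $(\varphi_u,\psi_u)$ meets the hypotheses of Lemma~\ref{lem:step} for every $u\ge0$. Eq.~\eqref{eq:rec} then shows that $\log R_t$ consists of the error term alone. Thus $\prod_{t<a}R_t=1+O(\eta^{1/2})$. Optional stopping for the martingale $Y_t/\prod_{s<t}R_s$ gives Eq.~\eqref{eq:mart}.

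We turn to Eq.~\eqref{eq:irreg}. Given $\cF_t$ with $t<a$, the size $|S_{t+1}|$ is a sum of independent indicators with mean at most $KM$. Hence
\[
\EE\left[|S_{t+1}|;\ |S_{t+1}|>C_2M\ \middle|\ \cF_t\right]\le e^{-C_2M}\,\EE\left[e^{2|S_{t+1}|}\ \middle|\ \cF_t\right]\le e^{-M}.
\]
The first kind of irregularity therefore contributes at most $Cle^{-M}\le CMe^{-M}\le Ce^{-c\omega}$.

For the second kind, let $\theta\triangleq c_1\eps$, with the constant $c_1$ so small that $P(1-e^{-\theta h})\ge\theta(1-C\theta)\tau h\ge\theta(1+\eps/2)h$. With $B_{-1}=\emptyset$, put
\[
\widetilde Y_t\triangleq\tau^{-t}h(S_t)\exp\left\{-\theta h(S_t)+\tfrac12\theta\eps\,h(B_{t-1})\right\}.
\]
Lemma~\ref{lem:step} with $\varphi=h$ and $\psi=\theta h$ shows that $\widetilde Y_t$ is a supermartingale up to the errors in Eq.~\eqref{eq:acc}. Thus $\EE\widetilde Y_a\le C$. If $|B_a|\ge N$ and $|S_a|<M$, then $|B_{a-1}|\ge N/2$, and the exponent in $\widetilde Y_a$ is at least $c_1\omega(\frac14C_1\min h-\max h)$. We choose $C_1$ so that this is at least $\omega$. The second kind then contributes at most $Ce^{-\omega}$.
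\end{proof}

The same lemma holds for an exploration against the direction of the edges, with $P^T$, $g$ and $W'$ in place of $P$, $h$ and $W$.

\section{Proofs of the theorems}\label{app:thms}

\subsection{Error of the walk count}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
Take $S=\{i\}$, $T=\{j\}$ and $U=\{i,j\}$ in Lemma~\ref{lem:bridge}, so that $D=\lambda_{ij}$. A union bound gives $\PP(\lambda_{ij}=l)\le\mu_l\le(P^l)_{ij}$. For the other half of Eq.~\eqref{eq:walk1} we may assume that $\Delta_l$ is small, since $(P^l)_{ij}\le C\tau^l/n$. Each of $\delta_l$, $H_l$ and $l^2/n$ is at most $C\Delta_l$. Therefore
\[
\PP(\lambda_{ij}=l)\ge(1-H_{l-1})\left(1-e^{-(1-\delta_l)\mu_l}\right)\ge(1-C\Delta_l)\mu_l\ge(P^l)_{ij}-C\Delta_l\tau^l/n .
\]
This proves Eq.~\eqref{eq:walk1}. With Lemma~\ref{lem:pf}, it also proves the upper bound in Eq.~\eqref{eq:walk2}.

For the lower bound, let $q\le l$ be the largest length with $\Delta_q\le c_0$, where $c_0$ is a small constant. Since $\Delta_{k+1}\le(4+\tau)\Delta_k$, we have $\Delta_q\asymp\min(1,\Delta_l)$. Since $l$ and $n$ are large, we may assume $q\ge8K$. Let $s\triangleq\lfloor q/4\rfloor$ if $\tau\le1$, and $s\triangleq\min(\lfloor q/4\rfloor,\lceil1/\eps\rceil)$ if $\tau>1$.

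Given a potential path $\gamma=(v_0,\dots,v_l)$ from $i$ to $j$, let $U=\{v_0,\dots,v_q\}$. Let $S$ and $T$ be the first $s$ and the last $s$ of these nodes. If $D\le q-2s$, then $\gamma$ is not a geodesic. For $k\le q-2s$, both $\delta_k$ and $k(k+|U|)/n$ are at most $C\Delta_q\le Cc_0$. For each pair in $S\times T$, one in every $d$ consecutive lengths is compatible. Lemma~\ref{lem:pf} and Eq.~\eqref{eq:mu}, applied pair by pair, give
\[
\sum_{k\le q-2s}\mu_k\ge\frac{cs^2}{n}\sum_{k=r}^{q-2s}\tau^k\ge c\Delta_q .
\]
The last step uses Eq.~\eqref{eq:Delta} and, when $\tau>1$, the bound $\tau^{2s}\le C$. By Eq.~\eqref{eq:hazard}, $\PP(D>q-2s)\le e^{-c\Delta_q}$. By Harris's inequality, this bound also holds given that $\gamma$ is present. Summing over $\gamma$ gives $\PP(\lambda_{ij}=l)\le e^{-c\Delta_q}(P^l)_{ij}$.
\end{proof}

\subsection{Corrected closed form}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
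We use the parameters in Eq.~\eqref{eq:par}. Let $m_0$ be the least integer with $\tau^{m_0}\ge\eta^{-1/8}$.

Suppose first that $l\le m_0$. Then $\tau^l/\Lambda\le C\eta^{7/8}$. Theorem~\ref{thm:walk} gives $\PP(\lambda_{ij}=l)=(1+O(\tau^l/\Lambda))(P^l)_{ij}$. The same estimate holds for $f_l$ by Eq.~\eqref{eq:fint}, because $\Phi(y)=h(i)g(j)+O(y/\eps^2)$ and $y_+\le C\tau^l/(\eps n)$. From now on we assume $l>m_0$.

\emph{Step 1: decomposition.} Explore forward from $i$ with $U_0=\{j\}$ and horizon $l-m_0$. Let $a$ be the stopping time, $S$ the final frontier and $B$ the final ball. If this exploration is regular, explore backward from $j$ with $U_0=B$ and horizon $l-m_0-a$, obtaining $b$, $T$ and $B'$ in the same way. Otherwise put $b=0$ and $T=B'=\{j\}$. Let $\cF$ be generated by the successive frontiers, and let $\mathcal R$ be the event that both explorations are regular. Put
\[
m\triangleq l-a-b\ge m_0,\qquad U\triangleq B\cup B' .
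\]
Define $D$ from $S,T,U$ as in Lemma~\ref{lem:bridge}, with $D=\infty$ if $S$ or $T$ is empty. The length $m$ is compatible with every pair in $S\times T$.

Call an edge a \emph{link} if it goes from $B\setminus S$ to $j$, or from $S$ to $B'\setminus T$. If a link is present, then $\lambda_{ij}\le a+b<l$. Suppose that none is present, and consider a path from $i$ to $j$. Its last node in $B$ lies in $S$, because the out-neighbors of $B\setminus S$ lie in $B\cup\{j\}$. Its next node in $B'$ lies in $T$, because the in-neighbors of $B'\setminus T$ lie in $U$. The three resulting parts of the path have lengths at least $a$, $D$ and $b$, and these lengths can be attained. Thus $\lambda_{ij}=a+D+b$.

The edges examined by the explorations, the links, and the edges of bridges form three disjoint families, also in the undirected case. Hence
\begin{equation}\label{eq:decomp}
\PP(\lambda_{ij}=l\mid\cF)=\PP(\text{no link}\mid\cF)\,\Pi,\qquad\Pi\triangleq\PP(D=m\mid\cF).
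\end{equation}
On $\mathcal R$, the conditional probability of a link is at most $CMN/n\le C\eta^{1/2}$.

\emph{Step 2: the formula at the stopping time.} Put
\[
\zeta\triangleq\tau^{-a-b}h(S)g(T),\qquad x\triangleq\zeta y_-,\qquad z\triangleq\zeta(y_+-y_-),\qquad\xi\triangleq\frac{W_SW'_T}{h(S)g(T)},
\]
where $W_S$ and $W'_T$ are built from fresh independent limits. If $S$ or $T$ is empty we set $\xi=1$; then $\Pi$, $z$ and the quantities $V(y)$ below all vanish, so such outcomes need no further attention. By Lemma~\ref{lem:pf},
\begin{equation}\label{eq:orders}
y_+-y_-\asymp\frac{\tau^l}{n},\qquad y_-\asymp y_+\asymp\frac{\tau^l}{\eps n},\qquad z\asymp\eps x\asymp\frac{|S||T|\tau^m}{n}.
\end{equation}
By Lemma~\ref{lem:bp}, $\EE[\xi\mid\cF]=1$ and
\begin{equation}\label{eq:xi}
\EE[\xi^2\mid\cF]\le\left(1+\frac{C}{\eps|S|}\right)\left(1+\frac{C}{\eps|T|}\right).
\end{equation}
Define
\[
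V(y)\triangleq\zeta\,\EE\left[\xi e^{-y\zeta\xi}\ \middle|\ \cF\right],\qquad
V\triangleq\int_{y_-}^{y_+}V(y)\,dy=\int_x^{x+z}\EE\left[\xi e^{-u\xi}\ \middle|\ \cF\right]du .
\]
Condition on the forward exploration and on $W_S$, and apply Eq.~\eqref{eq:mart} to the backward exploration with parameter $y\tau^{-a}W_S$. This replaces $\tau^{-b}W'_T$ by $W'_j$. Then condition on $W'_j$, and apply Eq.~\eqref{eq:mart} to the forward exploration with parameter $yW'_j$. Since the error is uniform in the parameter, for every $y\ge0$ we obtain
\begin{equation}\label{eq:EV}
\EE V(y)=\left(1+O(\eta^{1/2})\right)\Phi(y),\qquad\text{and hence}\qquad\EE V=\left(1+O(\eta^{1/2})\right)f_l .
\end{equation}
It remains to compare $\Pi$ with $V$.

\emph{Step 3: bridges on $\mathcal R$.} On $\mathcal R$, with $S$ and $T$ non-empty, either $m=m_0$ or $|S|,|T|\ge M$. In both cases $|S|,|T|\le C_2M$ and $|U|\le4N$. Consequently
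\begin{equation}\label{eq:deltak}
\delta_k\le C\omega\tau^k/\Lambda,\qquad l(l+|U|)/n\le C\eta^{1/2}.
\end{equation}
Let $m_0\le k\le m$ with $k\equiv m\pmod d$. Eq.~\eqref{eq:mu}, together with Eqs.~\eqref{eq:pf1} and \eqref{eq:pf2} applied both to $S\times T$ and to $(i,j)$, gives
\begin{equation}\label{eq:means}
\mu_m=\left(1+O(\eta^c)\right)z,\qquad\sum_{k'<k}\mu_{k'}=\left(1+O(\eta^c)\right)\tau^{k-m}x .
\end{equation}
If $m=m_0$, then $x$ and $\delta_m$ are at most $C\omega^2\tau^{m_0}/\Lambda\le C\eta^{3/8}$. If $|S|,|T|\ge M$, then $x\asymp\omega^2\tau^m/\Lambda$ and so $\delta_m\le Cx/\omega$. We now split according to whether $x$ exceeds $x_0\triangleq\frac1{20}\log(1/\eta)$.

\emph{Step 4: the main term.} Suppose that $\mathcal R$ holds and $x\le x_0$. Then $\delta_m\le C\eta^{1/5}$, and Eqs.~\eqref{eq:hazard} and \eqref{eq:means} give
\begin{equation}\label{eq:Pi}
\Pi=\left(1+O(\eta^c)\right)e^{-x}(1-e^{-z}).
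\end{equation}
We claim that $V$ satisfies the same estimate. If $m=m_0$, then Eqs.~\eqref{eq:orders} and \eqref{eq:xi} give
\[
(x+z)\,\EE[\xi^2\mid\cF]\le C(1+\eps|S|)(1+\eps|T|)\tau^{m_0}/\Lambda\le C\eta^{3/8}.
\]
Both $V$ and $e^{-x}(1-e^{-z})$ then equal $z(1+O(\eta^{3/8}))$.

If $|S|,|T|\ge M$, then $\EE[\,|\xi-1|\mid\cF]\le C\omega^{-1/2}\le C\eta^{1/8}$. The map $\xi\mapsto\xi e^{-u\xi}$ is $1$-Lipschitz on $[0,\infty)$, so $|V-e^{-x}(1-e^{-z})|\le C\eta^{1/8}z$. On the other hand, $e^{-x}(1-e^{-z})\ge\eta^{1/20}z/(1+Cx_0)$. This proves the claim. With Eq.~\eqref{eq:decomp}, we conclude that
\begin{equation}\label{eq:good}
\PP(\lambda_{ij}=l\mid\cF)=\left(1+O(\eta^c)\right)V\qquad\text{on }\mathcal R\cap\{x\le x_0\}.
\end{equation}

\emph{Step 5: large $x$.} Suppose that $\mathcal R$ holds and $x>x_0$, so that $|S|,|T|\ge M$. We show that, for a constant $c_2>0$,
\begin{equation}\label{eq:large}
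\Pi+V\le Cz\left(e^{-2c_2x}+e^{-c\omega}\right).
\end{equation}
Let $k$ be the largest length in $[m_0,m]$ with $k\equiv m\pmod d$ and $\delta_k\le1/2$. It exists by Eq.~\eqref{eq:deltak}. If $k<m$, then $\delta_{k+d}>1/2$, so $\tau^k\ge c\Lambda/\omega$. In either case $\tau^{k-m}x\ge c\min(x,\omega)$. Eqs.~\eqref{eq:hazard} and \eqref{eq:means} now give $\Pi\le2\mu_m\PP(D\ge k\mid\cF)\le Cze^{-c\min(x,\omega)}$.

For independent variables $Y_v\ge0$, Chernoff's bound and $e^{-u}\le1-u+u^2/2$ give
\[
\PP\Big(\sum_vY_v\le\tfrac12\sum_v\EE Y_v\Big)\le\exp\left\{-\frac{(\sum_v\EE Y_v)^2}{8\sum_v\EE Y_v^2}\right\}.
\]
Applied to $W_S$ and $W'_T$, this shows that $\PP(\xi<1/4\mid\cF)\le2e^{-c\omega}$. Since $x\ge1$, we have $V\le Cz\,\EE[e^{-x\xi/2}\mid\cF]\le Cz(e^{-x/8}+e^{-c\omega})$. This proves Eq.~\eqref{eq:large}.

\emph{Step 6: the remainder is small compared with $f_l$.} On every outcome, $\Pi\le\mu_m\le Cz$ and $V\le z$. Lemma~\ref{lem:stop}, applied to the two explorations in turn, gives $\EE\zeta\le C$ and $\EE[\zeta;\mathcal R^{\mathsf c}]\le Ce^{-c\omega}$. Combining this with Eqs.~\eqref{eq:good} and \eqref{eq:large}, and using $z\asymp\zeta\tau^l/n$, we get
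\begin{equation}\label{eq:total}
\left|\PP(\lambda_{ij}=l)-\EE V\right|\le C\eta^c\,\EE V+\frac{C\tau^l}{n}\left(e^{-c\omega}+e^{-c_2x_0}\,\EE\left[\zeta e^{-c_2x};\ \mathcal R,\ x>x_0\right]\right).
\end{equation}
By Eqs.~\eqref{eq:fint} and \eqref{eq:orders}, $f_l\ge c(\tau^l/n)\Phi(y_+)$. So it suffices to bound both terms in the parentheses by $C\eta^c\Phi(y_+)$.

For the first, Eqs.~\eqref{eq:phi} and \eqref{eq:Iprop} give $\Phi(y_+)\ge c(1+\tau^l/\Lambda)^{-C}\ge ce^{-CL}$. Since $L=\eta^{1/4}\omega$, it follows that $e^{-c\omega}\le C\eta\,\Phi(y_+)$.

For the second, Jensen's inequality under the measure weighted by $\xi$ gives $\EE[\xi e^{-u\xi}\mid\cF]\ge\exp(-u\,\EE[\xi^2\mid\cF])$. On $\mathcal R\cap\{x>x_0\}$ we have $\EE[\xi^2\mid\cF]\le C$. Hence $\zeta e^{-c_2x}\le V(c_3y_-)$ there, for a small constant $c_3$. By Eqs.~\eqref{eq:EV}, \eqref{eq:phi} and \eqref{eq:Iprop}, the expectation in Eq.~\eqref{eq:total} is at most $2\Phi(c_3y_-)\le C\Phi(y_+)$. Its prefactor is $e^{-c_2x_0}=\eta^{c_2/20}$.

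The right-hand side of Eq.~\eqref{eq:total} is therefore at most $C\eta^cf_l$. Together with Eq.~\eqref{eq:EV}, this proves the theorem.
\end{proof}

\section{Proofs of the corollaries}\label{app:cors}

\begin{proof}[Proof of Corollary~\ref{cor:shape}]
Let $\Lambda\ge C$, let $l$ be any admissible length, and put $Y=\tau^l/\Lambda$. By Lemma~\ref{lem:pf}, $y_+-y_-\asymp\tau^l/n$. If $Y\le1$, then $y_+/\eps^2\le C$. If $Y>1$, then $\tau^l$ is large and $y_\pm/\eps^2\asymp Y$. In both cases Eqs.~\eqref{eq:fint}--\eqref{eq:Iprop} give
\begin{equation}\label{eq:fshape}
f_l\asymp\frac{\tau^l}{n}\,I(Y)=\eps^3\,Y\,I(Y).
\end{equation}
In the undirected case $\alpha=\alpha'$. For $Y\ge1$, split the integral in Eq.~\eqref{eq:I} at $s=1/Y$ and $s=1$. This gives
\begin{equation}\label{eq:Isym}
I(Y)\asymp\frac{\log(2+Y)}{(1+Y)^{1+\alpha}},
\end{equation}
which also holds for $Y\le1$. Now apply Theorem~\ref{thm:main}.
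\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
If $\tau<1$, then $\Delta_l\le Cl^2/(\eps n)$. Summing Eq.~\eqref{eq:walk1} gives at most $C/(\eps^4n^2)$, while $H_\infty\asymp1/(\eps n)$.

Let $\tau>1$. Then $\sum_lf_l=\PP(X>0)=\rho_i\rho'_j\asymp\eps^2$. Put $l_1\triangleq\lceil2\log\Lambda/\log\tau\rceil$. For $r\le l\le l_1$ we have $\eta\le C\Lambda^{-1}\log^2\Lambda$, so $\PP(\lambda_{ij}=l)=(1+O(\Lambda^{-c}))f_l$; both sides vanish if $l$ is not compatible. Moreover, $\sum_{l<r}f_l\le C/n$. By Eqs.~\eqref{eq:phi} and \eqref{eq:Iprop}, $\sum_{l>l_1}f_l\le\int_{c\eps^2\Lambda}^\infty\Phi(y)\,dy\le C\eps^2\Lambda^{-c}$. The lengths in $[r,l_1]$ thus have total probability at least $(1-C\Lambda^{-c})\rho_i\rho'_j$, and it suffices to prove
\begin{equation}\label{eq:conn}
\PP(\lambda_{ij}<\infty)\le(1+C\Lambda^{-c})\rho_i\rho'_j .
\end{equation}

Let $t\triangleq\lfloor\log\Lambda/(4\log\tau)\rfloor$. Then $\PP(\lambda_{ij}\le2t)\le H_{2t}\le C\eps^2\Lambda^{-1/2}$. If $2t<\lambda_{ij}<\infty$, then breadth-first search from $i$ survives for $t$ steps. So does the backward search from $j$ after the nodes found by the first search are deleted.

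A forward search is dominated by the branching process in which an individual of type $u$ has one child of type $v$ with probability $p_{uv}$, independently over $v$. Let $e^{-\theta_s(u)}$ be the probability that this process, started from $u$, has an empty $s$-th generation. Then $\theta_1$ is finite and $\theta_{s+1}\le(1+C/n)P(1-e^{-\theta_s})$. By Eq.~\eqref{eq:contract}, $\theta_s\le\nu_s\Psi$ for numbers $\nu_s\ge1$ with
\[
1-1/\nu_{s+1}\le(1-c\eps)(1-1/\nu_s)+C/n .
\]
Thus $1-1/\nu_t\le(1-c\eps)^{t-1}+C/(\eps n)\le C\Lambda^{-c}$. The forward search survives with probability at most $1-e^{-\nu_t\Psi(i)}\le\nu_t\rho_i$. The same argument bounds the conditional probability for the backward search, and Eq.~\eqref{eq:conn} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:near}]
For $y>0$, let $\bar\psi(y)\triangleq n^{-1}\sum_vg(v)\psi_y(v)$ and $w\triangleq\psi_y/h$. Integrating Eq.~\eqref{eq:phi} shows that every entry of $w$ is of order $\bar\psi(y)$. By concavity, $\psi_y\le\psi_{\tau y}\le\tau\psi_y$. With Eq.~\eqref{eq:rec} and $\psi_y\le C\eps$, this gives $\|Qw-w\|_\infty\le C\eps\bar\psi(y)$, where $Q$ is the matrix from Lemma~\ref{lem:pf}.

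The stochastic matrix $d^{-1}\sum_{k=r}^{r+d-1}Q^k$ has all entries at least $c/n$, so it contracts $\max w-\min w$ by a factor $1-c$. It also moves $w$ by at most $C\eps\bar\psi(y)$. Since $\bar\psi(y)$ is the stationary mean of $w$, we obtain $\psi_y=(1+O(\eps))\bar\psi(y)h$.

Pairing Eq.~\eqref{eq:rec} with $g$ now gives $\bar\psi(\tau y)=\tau\bar\psi(y)-\frac\sigma2(1+O(\eps))\bar\psi(y)^2$. Equivalently,
\[
\frac1{\bar\psi(\tau y)}=\frac1{\tau\bar\psi(y)}+\frac\sigma2\left(1+O(\eps)\right).
\]
Iterate this towards $y=0$, where $\bar\psi(y)/y\to1$. The result is $1/\bar\psi(y)=1/y+(1+O(\eps))\sigma/(2\eps)$. For fixed $s>0$ and $y=2\eps s/\sigma$, it follows that
\[
\EE\left[1-e^{-yW_i}\ \middle|\ W_i>0\right]=\frac{1-e^{-\psi_y(i)}}{1-e^{-\Psi(i)}}\longrightarrow\frac{s}{1+s}.
\]
So $2\eps W_i/\sigma$, conditioned to be positive, converges in distribution to $E_1$. Likewise $2\eps W'_j/\sigma'$ converges to $E_2$.

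Fix $t\in\mathbb R$, and let $l$ be the largest integer with $\sigma\sigma'\tau^l/(4\Lambda)\le e^t$. Since $\tau\to1$, this ratio tends to $e^t$, and Lemma~\ref{lem:pf} gives $y_+\sim\tau^l/(\eps n)$. By Corollary~\ref{cor:tv},
\[
\PP(\lambda_{ij}>l\mid\lambda_{ij}<\infty)=\EE\left[e^{-y_+W_iW'_j}\ \middle|\ X>0\right]+o(1)\longrightarrow\EE\,e^{-e^tE_1E_2}.
\]
The limit equals $\PP(E_0>e^tE_1E_2)$, as required.
\end{proof}

\end{document}
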